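\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\QED}{\hfill Q.E.D.\par\medskip}

\begin{document}
\title{Unbiased log-ratios of two order statistics\\ and the moment problem for sample quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jordanova and Stehl\'\i k estimate $1/\alpha$ by $Q_{k,s}$, a normalized logarithm of the ratio of two central order statistics. For Pareto samples with index $\alpha$ it is unbiased for every $k$. We find all distributions on $(0,\infty)$ with this property for one fixed $s$. If the left endpoint $\delta$ is positive, unbiasedness forces $1-F(x)\sim(\delta/x)^\alpha$. It does not force the Pareto law: there are smooth solutions with a relative correction of order $1/\log x$, whose coefficient is periodic in $\log\log x$. These solutions come from the exceptional case of a general theorem. Finite means of the sample quantiles at three distinct rational levels, for any set of sample sizes with $\sum 1/n=\infty$, determine the distribution unless the levels are $p,\,1/2,\,1-p$. For such levels uniqueness can fail, as it does for the three quartiles in samples of size $4k-1$. For two levels, with ranks $(n+1)p$, we give a necessary and sufficient condition for a given distribution to be determined.
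\end{abstract}

\section{HISTORY OF THE PROBLEM}

Hoeffding (1953) \cite{Hoeffding} showed that an integrable distribution is determined by the means of all its order statistics. Much smaller sets of means suffice. Chan (1967) \cite{Chan} and Konheim (1971) \cite{Konheim} use only the expected extremes, and Pollak (1973) \cite{Pollak} uses one arbitrary rank for every sample size. For the maxima, M\"untz's theorem allows any set of sample sizes with $\sum 1/n=\infty$, see Hill and Spruill (1994) \cite{HillSpruill}. Further sufficient conditions are in Arnold and Meeden (1975) \cite{ArnoldMeeden} and in the review of Huang (1989) \cite{Huang}. The expected ranges determine only a symmetrization of the quantile function, see Papadatos (2017) \cite{Papadatos}.

Jordanova and Stehl\'\i k (2019) \cite{JS} study the statistics
\[
Q_{k,s}=\frac{1}{H_{ks-1}-H_{k-1}}\,\log\frac{X_{(ks,(s+1)k-1)}}{X_{(k,(s+1)k-1)}},\qquad s=2,3,\dots,\quad k=1,2,\dots,
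\]
where $X_{(i,n)}$ is the $i$-th smallest of $n$ independent observations and $H_n$ is the $n$-th harmonic number, $H_0=0$. They prove that $\E Q_{k,s}=1/\alpha$ in the Pareto case. For the Hill estimator, consistency along all intermediate sequences implies regular variation of the tail, see Mason (1982) \cite{Mason}. Consistency of $Q_{k,s}$ cannot imply this, because its limit as $k\to\infty$ involves only two central quantiles. We ask what \emph{unbiasedness} implies. For a fixed $s$, which distributions satisfy $\E Q_{k,s}=1/\alpha$ for all $k$? We have not found this question in the literature. The criteria described above do not answer it, since most sample sizes are missing and the ranks move away from both ends of the sample.

In Section 2 we consider means of order statistics whose ranks and sample sizes lie on finitely many straight lines, with M\"untz's condition on each line. Theorem 1 lists all configurations of lines which fail to determine integrable distributions. Among three or more lines only one type can fail, and it contains the configuration formed by the two order statistics in $Q_{k,s}$ and the median. Theorem 2 decides which individual distributions are determined by two lines through the origin, and Theorem 3 describes the information contained in $\E Q_{k,s}$. In Section 3 we answer the question above and show that the error term in the answer is sharp.

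The passage from a line to an involution has a counterpart for Fourier transforms of finite measures on curves, due to Sj\"olin \cite{Sjolin} and Jaming and Kellay \cite{JK}. Our Lemma 1, and the statement about integrable functions in Lemma 2, are Laplace transform versions of Corollary 2.2 and Theorem 3.1 in \cite{JK}. The measures which arise from $Q_{k,s}$ are infinite, however, and then two lines no longer give uniqueness. To treat three lines we use the hexagonal closure figure of web geometry \cite{BlaschkeBol}.

Throughout, $X$ is a positive random variable (r.v.) with cumulative distribution function (c.d.f.) $F$ and left-continuous quantile function $F^\leftarrow$. No continuity of $F$ is assumed. We write $1-F\in RV_{-\alpha}$ if the tail is regularly varying with index $-\alpha<0$. Put
\[
m_{i,j}(F)=\E\log X_{(i,\,i+j-1)},\qquad i,j\in\N,
\]
so that $i$ is the rank from below and $j$ is the rank from above. Since $\log X$ is an arbitrary real r.v., statements about $m_{i,j}$ apply to the expected order statistics of any real r.v. For real $y,a,b$ let
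\[
u(y)=\frac{e^y}{1+e^y},\qquad w_{a,b}=u^a(1-u)^b,\qquad q_F(y)=\log F^\leftarrow(u(y)).
\]
Every non-decreasing left-continuous real function on $\R$ is $q_F$ for exactly one $F$. The Beta density of a uniform order statistic gives
\begin{equation}\label{mean}
m_{i,j}(F)=\frac{1}{B(i,j)}\int_\R q_F(y)\,w_{i,j}(y)\,dy .
\end{equation}
A \emph{track} is a set of points $(i,j)\in\N^2$ which lie on one line of slope $r\in(0,\infty)$ and satisfy $\sum 1/(i+j)=\infty$. The corresponding order statistics are sample quantiles of \emph{level} $1/(1+r)$. Three lines form a \emph{symmetric triple} if they have a common point and their levels are $p,\,1/2,\,1-p$ for some $p\neq1/2$. Their slopes are then $r,\,1,\,1/r$.

\section{GENERAL RESULTS}

We use the following classical result, see e.g. \cite{Almira}.

\head{M\"untz's theorem.} Let $0=n_0<n_1<n_2<\dots$ be integers with $\sum_{l\ge1}1/n_l=\infty$. A finite signed measure on $[0,1]$ whose moments of all orders $n_l$ vanish is zero.
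\medskip

Put $\ell(y)=\log(1+e^{-y})$, and for $r>0$ let
\[
\varphi_r(y)=-\log w_{1,r}(y)=\ell(y)+r\ell(-y).
\]
This function has $\varphi_r''>0$, tends to $+\infty$ at both ends of the line, and is minimal at $c_r=-\log r$. Let $\sigma_r(y)$ be the other point at which it takes the value $\varphi_r(y)$, with $\sigma_r(c_r)=c_r$. The signed square root of $\varphi_r-\varphi_r(c_r)$ is a smooth diffeomorphism of $\R$ which turns $\sigma_r$ into the change of sign. Hence $\sigma_r$ is a smooth involution with $\sigma_r'<0$.

Since $\ell(-y)=y+\ell(y)$, we have
\begin{equation}\label{edge}
z-ry=(1+r)\,[\ell(y)-\ell(z)]\qquad\text{whenever }\ \sigma_r(y)=-z .
\end{equation}
Here $y\to\infty$ if and only if $z\to\infty$, and then $z=ry+o(1)$. Call a function \emph{negligible} at one end of the line if there it and its first two derivatives are $O(e^{-c|y|})$ for some $c>0$. The function $\ell$ is negligible at $+\infty$, so (\ref{edge}) and its first two derivatives show that
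\begin{equation}\label{asym}
\sigma_r(y)+ry\ \text{ is negligible at }+\infty,\qquad \sigma_r(y)+y/r\ \text{ is negligible at }-\infty .
\end{equation}

Denote by $N_r$ the set of locally bounded measurable functions $g$ on $\R$ such that
\[
g(\sigma_r(y))\,\sigma_r'(y)=g(y)\qquad\text{almost everywhere (a.e.).}
\]
Equivalently, a primitive of $g$ is invariant under $\sigma_r$. From $\varphi_{1/r}(y)=\varphi_r(-y)/r$ we get $\sigma_1(y)=-y$ and $\sigma_{1/r}=\sigma_1\circ\sigma_r\circ\sigma_1$. Thus $N_1$ consists of the a.e. odd functions, and
\begin{equation}\label{sym}
N_1\cap N_r\subset N_{1/r}.
\end{equation}

The next three lemmas describe the information carried by one, two and three lines.

\head{Lemma 1.} Consider a track on a line of slope $r$ through $(a,b)\in\R^2$. Let $g$ be locally bounded, with $gw_{i,j}$ integrable for all $(i,j)$ in the track. Then $\int gw_{i,j}\,dy=0$ for all these $(i,j)$ if and only if $gw_{a,b}\in N_r$.

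\head{Proof:} On the line we have $w_{i,j}=w_{a,b}\,e^{-(i-a)\varphi_r}$, and $\varphi_r\circ\sigma_r=\varphi_r$. So the condition $gw_{a,b}\in N_r$ does not depend on the choice of $(a,b)$ on the line. Take for $(a,b)$ the lowest point of the track, and put $f=gw_{a,b}\in L^1(\R)$. A change of variables on $(-\infty,c_r)$ gives
\[
\int_\R gw_{i,j}\,dy=\int_{c_r}^\infty\big[f(y)-f(\sigma_r(y))\sigma_r'(y)\big]\,e^{-(i-a)\varphi_r(y)}\,dy .
\]
The map $e^{-\varphi_r}$ is one-to-one from $(c_r,\infty)$ into $(0,1)$. By M\"untz's theorem these integrals all vanish if and only if the bracket vanishes a.e. on $(c_r,\infty)$. Since $\sigma_r$ is an involution, this is equivalent to $f\in N_r$. \QED

\head{Lemma 2.} Let $r>r'>0$.
\begin{description}
\item[i)] There are a smooth increasing diffeomorphism $\theta=\theta_{r,r'}$ of $\R$ and a constant $C$ such that
\[
\theta\circ\sigma_r=-\theta,\qquad \theta\circ\sigma_{r'}=2-\theta,\qquad C^{-1}\le(1+|y|)\,\theta'(y)\le C,\qquad |\theta''|\le C\,(\theta')^2 .
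\]
\item[ii)] A locally bounded function $g$ belongs to $N_r\cap N_{r'}$ if and only if $g=\theta'\,\psi(\theta)$ a.e., where $\psi$ is bounded, measurable, odd and $2$-periodic.
\item[iii)] For such a $g$ the function $(1+|y|)\,g(y)$ is essentially bounded. If $g$ is also integrable on a half-line, then $g=0$ a.e.
\end{description}

\head{Proof:} \textbf{i)} Suppose that $\sigma_r(y)=\sigma_{r'}(y)=x$. Then the strictly monotone function $\varphi_r-\varphi_{r'}$ has the same value at $x$ and $y$. Hence $x=y$, and so $c_r=y=c_{r'}$, which is false. As $\sigma_r(c_r)=c_r<c_{r'}<\sigma_{r'}(c_r)$, it follows that $\sigma_r<\sigma_{r'}$ everywhere. Therefore the increasing map
\[
T=\sigma_{r'}\circ\sigma_r
\]
satisfies $T(y)>y$ for all $y$, and $T^m(y)\to\pm\infty$ locally uniformly as $m\to\pm\infty$.

The group $\Gamma$ generated by the two involutions consists of the maps $T^m$ and $T^m\circ\sigma_r$, $m\in\mathbb Z$. Take a smooth $\chi\ge0$ with compact support which is positive on $[0,T(0)]$, and put
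\[
\rho(y)=\sum_{\gamma\in\Gamma}\chi(\gamma(y))\,|\gamma'(y)| .
\]
The sum is locally finite, smooth and positive, and $\rho(\gamma(y))|\gamma'(y)|=\rho(y)$ for $\gamma\in\Gamma$. Let $\theta'$ be a constant multiple of $\rho$, with $\theta(c_r)=0$ and $\theta(c_{r'})=1$. The two identities in i) follow. They give $\theta\circ T=\theta+2$, so $\theta$ maps $\R$ onto $\R$.

Put $\lambda=r/r'>1$. By (\ref{asym}),
\begin{equation}\label{T}
T(y)-\lambda y\ \text{ is negligible at }+\infty,\qquad T^{-1}(y)-\lambda y\ \text{ is negligible at }-\infty .
\end{equation}
For $y>0$ let $A_1(y)=\log[y\theta'(y)]$ and $A_2(y)=\theta''(y)/\theta'(y)^2$. The equality $\theta'(T(y))T'(y)=\theta'(y)$ and its logarithmic derivative give
\[
A_1(T(y))-A_1(y)=\log\frac{T(y)}{yT'(y)},\qquad A_2(T(y))-A_2(y)=-\frac{T''(y)}{T'(y)\,\theta'(y)} .
\]
Choose $y_0>0$ with $T(y)\ge y+1$ for $y\ge y_0$. Every $y\ge y_0$ lies on the forward orbit of a point of $[y_0,T(y_0)]$. The first increment is $O(e^{-cy})$, so its sums along these orbits are uniformly bounded. Thus $A_1$ is bounded on $[y_0,\infty)$. The second increment is then $O(ye^{-cy})$, so $A_2$ is bounded there too. The same argument with $T^{-1}$ applies at $-\infty$.

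\textbf{ii)} Write $g=\theta'\psi(\theta)$, with $\psi$ locally bounded. The conditions $g\in N_r$ and $g\in N_{r'}$ become $\psi(-t)=-\psi(t)$ and $\psi(2-t)=-\psi(t)$ a.e. Together they say that $\psi$ is odd and $2$-periodic, after a change on a null set.

\textbf{iii)} The bound follows from i) and ii). If $g$ is integrable on a half-line, then so is the periodic function $\psi$, and hence $\psi=0$ a.e. \QED

\head{Lemma 3.} Let $0<r_1<r_2<r_3$, and assume that $r_2\ne1$ or $r_1r_3\neq1$. Then every $g\in N_{r_1}\cap N_{r_2}\cap N_{r_3}$ vanishes a.e.

\head{Proof:} Let $R$ be the second iterate of $\sigma_{r_1}\circ\sigma_{r_2}\circ\sigma_{r_3}$. Start at $y_2=r_2t$ and denote the six steps by
\[
y_2\xrightarrow{\ r_3\ }-z_{23}\xrightarrow{\ r_2\ }y_3\xrightarrow{\ r_1\ }-z_{13}\xrightarrow{\ r_3\ }y_1\xrightarrow{\ r_2\ }-z_{12}\xrightarrow{\ r_1\ }y_2'=R(y_2).
\]
By (\ref{asym}), as $t\to\infty$ we have $y_a=r_at+o(1)$, $z_{ab}=r_ar_bt+o(1)$ and $y_2'=y_2+o(1)$. Each step satisfies (\ref{edge}). Multiply these six equalities, in order, by
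\[
\frac1{r_2r_3},\quad-\frac1{r_2r_3},\quad\frac1{r_1r_3},\quad-\frac1{r_1r_3},\quad\frac1{r_1r_2},\quad-\frac1{r_1r_2},
\]
and add them. The left sides sum to $(y_2'-y_2)/r_2$. On the right, $\ell(y_1)\sim e^{-r_1t}$ has coefficient $(r_3-r_2)/(r_1r_2r_3)$, and $\ell(z_{12})\sim e^{-r_1r_2t}$ has coefficient $(r_1-r_2)/(r_1r_2)$. The terms $\ell(y_2),\ell(y_2'),\ell(y_3)$ are $o(e^{-r_1t})$, and $\ell(z_{13}),\ell(z_{23})$ are $o(e^{-r_1r_2t})$. Therefore
\[
r_1\,[R(y_2)-y_2]=\Big(1-\frac{r_2}{r_3}+o(1)\Big)e^{-r_1t}-\big(r_2-r_1+o(1)\big)e^{-r_1r_2t}.
\]
For large $t$ this is positive if $r_2>1$ and negative if $r_2<1$. If $r_2=1$, it equals $(r_1-1/r_3+o(1))e^{-r_1t}$, and $r_1\ne1/r_3$ by assumption. So in every case $R(y)-y$ tends to zero and has a constant strict sign for large $y$.

Replacing $R$ by $R^{-1}$ if necessary, we may assume that $R(y)>y$ for $y\ge x_0$. The points $x_m=R^m(x_0)$ then increase to $+\infty$, and $x_{m+1}-x_m\to0$. A primitive $V$ of $g$ is invariant under the three involutions, so $V(x_m)=V(x_0)$ for all $m$. By Lemma 2 iii), $V$ is Lipschitz. Hence $V(y)\to V(x_0)$ as $y\to+\infty$. With $T=\sigma_{r_1}\circ\sigma_{r_2}$ we now get $V(y)=V(T^m(y))\to V(x_0)$ for every $y$. Thus $V$ is constant. \QED

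We can now solve the uniqueness problem for every finite union of tracks.

\head{Theorem 1.} Let $D$ be a union of $d$ tracks which lie on $d$ distinct lines.
\begin{description}
\item[i)] Assume that two of the lines are parallel, or that some three of them do not form a symmetric triple. This always holds if $d\ge4$. Then two c.d.f.s with the same finite means $m_{i,j}$, $(i,j)\in D$, coincide.
\item[ii)] Two different c.d.f.s with $\E|\log X|<\infty$ and with the same $m_{i,j}$, $(i,j)\in D$, exist exactly in the following cases:
\begin{description}
\item[a)] $d=1$;
\item[b)] $d=2$, and the lines meet at a point $(a,b)$ with $\max(a,b)<1$;
\item[c)] $d=3$, and the lines form a symmetric triple whose common point $(a,b)$ has $\max(a,b)<1$.
\end{description}
\end{description}

\head{Proof:} Let $F$ and $G$ have the same finite means on $D$, and put $g=q_G-q_F$. By (\ref{mean}) and Lemma 1, $gw_{a,b}\in N_r$ whenever $(a,b)$ lies on one of the lines and $r$ is its slope. For uniqueness it is enough to show that $g=0$ a.e.

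\textbf{i)} Suppose that two lines of slope $r$ pass through $(0,b)$ and $(0,b')$, $b\ne b'$. At almost every $y$ with $g(y)\neq0$ we can divide the two corresponding relations. We find that the strictly monotone function $(1-u)^{b-b'}$ has the same value at $y$ and $\sigma_r(y)$, so $y=c_r$. Hence $g=0$ a.e.

Suppose next that three lines form a triangle. Two of its vertices can be written as $(a,b)$ and $(a+t,b+rt)$, with $t,r>0$. By Lemma 2 iii) at the first vertex, $gw_{a,b}$ is essentially bounded. Hence $gw_{a+t,b+rt}=gw_{a,b}w_{t,rt}$ is integrable. By Lemma 2 iii) at the second vertex it vanishes a.e.

If three lines meet at $(a,b)$ and do not form a symmetric triple, apply Lemma 3 to $gw_{a,b}$. Finally, among four lines with distinct slopes there are three whose levels differ from $1/2$.

\textbf{ii)} By i), when $d\ge2$ we need only consider two intersecting lines or a symmetric triple. Let $(a,b)$ be the common point. If $\E|\log X|<\infty$ under $F$ and $G$, then $gw_{1,1}$ is integrable. Consequently $gw_{a,b}$ is integrable on $(-\infty,0]$ if $a\ge1$, and on $[0,\infty)$ if $b\ge1$. In both cases $g=0$ a.e. by Lemma 2 iii).

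It remains to construct examples. In case b) take $\theta$ for the two given slopes. In case c) take $\theta=\theta_{r,1}$, where $r$ is the largest slope. In case a) choose a point $(a,b)$ on the line with $\max(a,b)<1$, and take $\theta$ for the given slope and any other one. Put
\[
g=\theta'\sin(\pi\theta)/w_{a,b}.
\]
By Lemma 2 and (\ref{sym}), $gw_{a,b}\in N_r$ for each of the given slopes. Fix $\kappa\in(0,1)$ with $\kappa\ge\max(a,b)$. The functions $\theta'$, $\theta''$ and $(\log w_{a,b})'$ are bounded, so $|g|+|g'|\le M/w_{\kappa,\kappa}$ for some $M$. Define
\[
q_F(y)=2M\int_0^y\frac{dx}{w_{\kappa,\kappa}(x)},\qquad q_G=q_F+g .
\]
Both functions are increasing and $O(e^{\kappa|y|})$. So they define two different c.d.f.s with $\E|\log X|<\infty$. By Lemma 1 their means agree on $D$. \QED

For example, the means of the order statistics of ranks $k,2k,3k$, $k\in\N$, determine every integrable distribution if the sample sizes are $5k-1$. They do not if the sample sizes are $4k-1$. With two levels the convention for the ranks matters. The ranks $np$ give lines through $(0,1)$, and uniqueness holds among integrable distributions. The ranks $(n+1)p$, which are used in $Q_{k,s}$, give lines through $(0,0)$, and it fails. The next statement holds for every convention.

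\head{Corollary 1.} Let $p_1,p_2,p_3\in(0,1)$ be distinct rational numbers which do not form a set $\{p,1/2,1-p\}$. Let $n$ run through a set with $\sum1/n=\infty$, and let $i_l(n)=np_l+O(1)$ be ranks, $l=1,2,3$. If the means $\E\log X_{(i_l(n),n)}$ are finite, they determine $F$. Any four distinct rational levels have the same property.

\head{Proof:} For each $l$ the difference $i_l(n)-np_l$ takes finitely many values. One of them is taken on a set of $n$ with $\sum1/n=\infty$, and this gives a track of level $p_l$. Apply Theorem 1 i). \QED

For two lines through the origin we can decide the problem for each distribution separately. Here $dq_F$ is the Lebesgue--Stieltjes measure of $q_F$.

\head{Theorem 2.} Let $D$ be the union of two tracks on the lines $j=ri$ and $j=r'i$, $r>r'$. Assume that the means $m_{i,j}(F)$, $(i,j)\in D$, are finite.
\begin{description}
\item[i)] If $G$ has the same means on $D$, then $(1+|y|)\,|q_G(y)-q_F(y)|$ is bounded.
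\item[ii)] Such a $G\ne F$ exists if and only if $(1+|y|)\,dq_F(y)\ge\nu$ for some non-zero positive measure $\nu$ which is invariant under $\sigma_r$ and $\sigma_{r'}$.
\item[iii)] In particular, $F$ is determined by these means if
\[
\liminf_{|y|\to\infty}|y|\,|q_F(cy)-q_F(y)|=0\qquad\text{for some }c>r/r'.
\]
It is not determined if $q_F$ is continuously differentiable and $\inf_y(1+y^2)\,q_F'(y)>0$.
\end{description}

\head{Proof:} Let $\theta$ and $C$ be as in Lemma 2. By Lemmas 1 and 2, $G$ has the same means as $F$ if and only if $q_G=q_F+\theta'\psi(\theta)$ a.e., with $\psi$ bounded, odd and $2$-periodic. This and left continuity give \textbf{i)}.

\textbf{ii)} We pass to the variable $t=\theta(y)$. Let $\mu$ be the image of the measure $dq_F/\theta'$, and let $\beta(t)=\theta''(y)/\theta'(y)^2$, so that $|\beta|\le C$. The function $1/\theta'$ is comparable with $1+|y|$. Hence the condition in ii) says that $\mu\ge\nu$ for some non-zero positive measure $\nu$ which is even and $2$-periodic. By the product rule, $q_F+\theta'\psi(\theta)$ is a.e. equal to a non-decreasing function if and only if $\psi$ has a version of locally bounded variation and
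\begin{equation}\label{mono}
\mu+d\psi+\beta\psi\,dt\ge0 .
\end{equation}

Suppose that (\ref{mono}) holds for a non-zero $\psi$, which we take right-continuous. The signed measure $\eta=d\psi+C|\psi|\,dt$ is even and $2$-periodic. Since $\mu\ge0$ and $\mu+\eta\ge0$, the negative part of $\eta$ satisfies $\eta^-\le\mu$. We show that $\eta^-\neq0$. Being odd, periodic and non-zero, $\psi$ takes both signs on every half-line. Choose $t_0$ with $\psi(t_0)>0$, and let $t_1=\inf\{t>t_0:\psi(t)\le0\}$. Then $t_0<t_1<\infty$, $\psi>0$ on $[t_0,t_1)$ and $\psi(t_1)\le0$. Therefore
\[
\int_{(t_0,t_1]}e^{Ct}\,\eta(dt)=e^{Ct_1}\psi(t_1)-e^{Ct_0}\psi(t_0)<0 .
\]
So $\nu=\eta^-$ has the required properties.

Conversely, let such a $\nu$ be given. Restrict it either to the points at distance at most $1/2$ from $2\mathbb Z$ or to those at distance at least $1/2$, in such a way that it stays non-zero. Its restriction to $[0,1]$ is then carried by one closed half of this interval. Let $\psi$ be the odd $2$-periodic function with
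\[
\psi(t)=\frac12\int_{[0,1]}\operatorname{sign}(z-t)\,e^{-C|z-t|}\,\nu(dz),\qquad 0<t<1 .
\]
It does not vanish inside the other half of the interval. As a function of $t$, the kernel has derivative $Ce^{-C|z-t|}$ for $t\ne z$ and a jump $-2$ at $t=z$. Hence
\begin{equation}\label{super}
d\psi\ge C|\psi|\,dt-\nu
\end{equation}
on $(0,1)$. The jumps of $\psi$ at $0$ and $1$ are $2\psi(0+)\ge-\nu(\{0\})$ and $-2\psi(1-)\ge-\nu(\{1\})$. So (\ref{super}) holds on $[0,1]$, and by symmetry on $\R$. Together with $\mu\ge\nu$ and $|\beta|\le C$ it gives (\ref{mono}).

\textbf{iii)} A measure $\nu$ as in ii) is invariant under $T$, so it gives the same positive mass to all intervals $[y,T(y))$. By (\ref{T}), for large $|y|$ the half-open interval between $y$ and $cy$ contains one of them. Hence $(1+c|y|)\,|q_F(cy)-q_F(y)|$ stays away from zero, which proves the first claim. For the second one take $\nu=\varepsilon\theta'(y)\,dy$ with a small $\varepsilon>0$. \QED

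The mean of $Q_{k,s}$ involves only the difference of two means $m_{i,j}$. It depends on $F$ through the logarithm of the ratio of two symmetric quantiles,
\[
\Delta_F(y)=q_F(y)-q_F(-y)=\log\frac{F^\leftarrow(u(y))}{F^\leftarrow(1-u(y))} .
\]
From now on $K$ denotes a subset of $\N$ with $\sum_{k\in K}1/k=\infty$.

\head{Theorem 3.} Fix $s\in\{2,3,\dots\}$ and let $\theta=\theta_{s,1}$. Assume that $\E Q_{k,s}<\infty$, $k\in K$, under both $F$ and $G$.
\begin{description}
\item[i)] These means are the same under $F$ and $G$ if and only if $\Delta_F-\Delta_G=\theta'\psi(\theta)$ a.e. for some bounded, measurable, odd, $2$-periodic $\psi$.
\item[ii)] If they are the same, and the left endpoints $\delta_F$ and $\delta_G$ are positive, then $F^\leftarrow(p)/G^\leftarrow(p)\to\delta_F/\delta_G$ as $p\to1$. In particular, $1-F\in RV_{-\alpha}$ if and only if $1-G\in RV_{-\alpha}$.
\item[iii)] If the means are finite and the same for two different values of $s$, possibly with different sets $K$, then $\Delta_F=\Delta_G$ a.e.
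\end{description}

\head{Proof:} First we check that $m_{k,ks}$ and $m_{ks,k}$ are finite for $k\in K$. Write the logarithms of the two order statistics as $\xi(U)\le\xi(U')$, where $\xi=\log F^\leftarrow$ and $U<U'$ are uniform order statistics. We have $U'=U+(1-U)W\ge W$, with a Beta distributed $W$ independent of $U$. Hence
\[
\infty>\E[\xi(U')-\xi(U)]\ge\mathbb P(W>1/2)\;\E[\xi(1/2)-\xi(U)]^+ .
\]
So the negative part of $\xi(U)$ is integrable. By symmetry, so is the positive part of $\xi(U')$. Thus both variables are integrable.

\textbf{i)} From (\ref{mean}) and $w_{ks,k}(y)=w_{k,ks}(-y)$ we obtain
\[
(H_{ks-1}-H_{k-1})\,\E Q_{k,s}=-\frac1{B(k,ks)}\int_\R\Delta_F(y)\,w_{k,ks}(y)\,dy .
\]
By Lemma 1 the means agree if and only if $\Delta_F-\Delta_G\in N_s$. This function is odd, so it always belongs to $N_1$. Apply Lemma 2 ii).

\textbf{ii)} As $y\to\infty$ outside a null set,
\[
q_F(y)-q_G(y)=q_F(-y)-q_G(-y)+O(1/y)\to\log(\delta_F/\delta_G).
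\]
Left continuity removes the null set. The last claim follows because $1-F\in RV_{-\alpha}$ if and only if $x\mapsto F^\leftarrow(1-1/x)$ is regularly varying with index $1/\alpha$, see \cite[Section 1.2]{dHF}.

\textbf{iii)} Apply Lemma 3 to $\Delta_F-\Delta_G$ with the slopes $1<s<s'$. The middle slope is not $1$. \QED

\section{PARETO CASE}

The Pareto c.d.f. $G(x)=1-(\delta/x)^\alpha$, $x>\delta$, has
\begin{equation}\label{par}
q_G(y)=\log\delta+\frac1\alpha\log(1+e^y),\qquad \Delta_G(y)=\frac y\alpha .
\end{equation}
The classical formula for exponential order statistics gives $\E\log X_{(i,n)}=\log\delta+(H_n-H_{n-i})/\alpha$, and hence $\E Q_{k,s}=1/\alpha$, as in \cite[Corollary 1]{JS}. The next theorem is the converse.

\head{Theorem 4.} Fix $s\in\{2,3,\dots\}$ and $\alpha>0$, and let $\theta=\theta_{s,1}$. A c.d.f. $F$ on $(0,\infty)$ satisfies $\E Q_{k,s}=1/\alpha$ for all $k\in K$ if and only if
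\begin{equation}\label{unb}
\Delta_F(y)=\frac y\alpha+\theta'(y)\,\psi(\theta(y))\qquad\text{a.e.}
\end{equation}
for some bounded, measurable, odd, $2$-periodic $\psi$. In that case $\E Q_{k,s}=1/\alpha$ for all $k\in\N$, and the following statements hold.
\begin{description}
\item[i)] As $t\to0$,
\[
\frac{F^\leftarrow(1-t)}{F^\leftarrow(t)}=t^{-1/\alpha}\Big[1+O\Big(\frac1{\log(1/t)}\Big)\Big].
\]
\item[ii)] $1-F\in RV_{-\alpha}$ if and only if $F^\leftarrow$ is slowly varying at $0$. If the left endpoint $\delta$ of $F$ is positive, then $1-F(x)\sim(\delta/x)^\alpha$ as $x\to\infty$.
\item[iii)] Either $\Delta_F(y)=y/\alpha$ for all $y$, or
\[
\liminf_{y\to\infty}y\Big[\Delta_F(y)-\frac y\alpha\Big]<0<\limsup_{y\to\infty}y\Big[\Delta_F(y)-\frac y\alpha\Big].
\]
In the first case $\E Q_{k,s'}=1/\alpha$ for all $k$ and $s'$. In the second case, for every $s'\ne s$, the numbers $k$ with $\E Q_{k,s'}=1/\alpha$ satisfy $\sum1/k<\infty$.
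\end{description}

\head{Proof:} Theorem 3 i) and (\ref{par}) show that (\ref{unb}) is necessary. Now assume (\ref{unb}). By Lemma 2, $|\Delta_F(y)-y/\alpha|\le M/(1+|y|)$ a.e. for some $M$. Since $\Delta_F$ is monotone, this holds for every $y$. Also $|q_F(y)-q_F(0)|\le|\Delta_F(y)|$, so all the means $m_{i,j}(F)$ are finite. Theorem 3 i) with $K=\N$ gives unbiasedness for all $k$.

\textbf{i)} Put $y=\log[(1-t)/t]$ in the bound just obtained.

\textbf{ii)} By i), $F^\leftarrow(1-t)\sim t^{-1/\alpha}F^\leftarrow(t)$. The quantile criterion for regular variation, used in Theorem 3 ii), gives the first claim. If $\delta>0$, then $F^\leftarrow(1-t)\sim\delta t^{-1/\alpha}$, and inversion gives the second one.

\textbf{iii)} If $\psi=0$ a.e., then $\Delta_F(y)=y/\alpha$ everywhere by monotonicity, and (\ref{unb}) holds for every $s'$. Otherwise there is an $\varepsilon>0$ such that the sets $\{\psi>\varepsilon\}$ and $\{\psi<-\varepsilon\}$ have positive measure in each period. The inequalities follow because $y\theta'(y)$ is bounded away from zero for $y\ge1$. The last claim follows from Theorem 3 iii). \QED

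Some condition at the left end is needed in ii). The log-logistic c.d.f. $F(x)=1/(1+x^{-2\alpha})$ has $q_F(y)=y/(2\alpha)$. Thus $\E Q_{k,s}=1/\alpha$ for all $k$ and $s$, although its tail index is $2\alpha$.

The second alternative in iii) does occur, even for smooth distributions with a positive left endpoint. Hence the error term in i) cannot be improved.

\head{Theorem 5.} For every $s\in\{2,3,\dots\}$, $\alpha>0$ and $\delta>0$ there is a distribution on $(\delta,\infty)$, with a smooth positive density there, such that $\E Q_{k,s}=1/\alpha$ for all $k\in\N$ and
\[
1-F(x)=\Big(\frac\delta x\Big)^\alpha\Big[1+\frac{\Pi(\log\log x)+o(1)}{\log x}\Big],\qquad x\to\infty .
\]
Here $\Pi$ is continuous, has period $\log s$, and takes both signs.

\head{Proof:} Let $\theta=\theta_{s,1}$ and $g=\theta'\psi(\theta)$, where $\psi\not\equiv0$ is any smooth, odd, $2$-periodic function. Then $g$ is odd, and $g$ and $g'$ are bounded. Define
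\[
q_F(y)=\log\delta+\frac1\alpha\big[\log(1+e^y)+\varepsilon\,u(y)g(y)\big].
\]
For small $\varepsilon>0$ we have $\alpha q_F'=u\,[1+\varepsilon(1-u)g+\varepsilon g']>0$. So $q_F$ is a diffeomorphism of $\R$ onto $(\log\delta,\infty)$, and $F$ has a smooth positive density on $(\delta,\infty)$. Since $u(y)+u(-y)=1$, we get $\Delta_F(y)=[y+\varepsilon g(y)]/\alpha$. Theorem 4 gives unbiasedness.

To find the tail we apply Koenigs' linearization (see \cite{KCG}) to $T=\sigma_1\circ\sigma_s$. By (\ref{T}), $\zeta(y)=T(y)-sy$ is negligible at $+\infty$. We have
\[
s^{-m}T^m(y)=y+\sum_{l=0}^{m-1}s^{-l-1}\zeta(T^l(y)),\qquad
\big(s^{-m}T^m\big)'(y)=\prod_{l=0}^{m-1}\Big(1+\frac{\zeta'(T^l(y))}{s}\Big).
\]
For a large $y_0$ we have $T^l(y)\ge y+l$ on $[y_0,\infty)$, so both expressions converge uniformly there. The limit $h$ of the first one is continuously differentiable, with $h>0$ and $h'>0$ if $y_0$ is large enough. It satisfies $h\circ T=sh$, and $h(y)-y\to0$ and $h'(y)\to1$ as $y\to\infty$.

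Because $g(T(y))T'(y)=g(y)$, the function $gh/h'$ is invariant under $T$. Hence $gh/h'=\Pi_0(\log h)$, where $\Pi_0$ is continuous and has period $\log s$. Like $g$, it takes both signs. By uniform continuity of $\Pi_0$,
\[
y\,g(y)=\Pi_0(\log y)+o(1),\qquad y\to\infty .
\]
Finally let $x=e^{q_F(y)}$. Then $1-F(x)=1/(1+e^y)$ and $y=\alpha\log x+O(1)$. Therefore
\[
\Big(\frac x\delta\Big)^\alpha[1-F(x)]=e^{\varepsilon u(y)g(y)}=1+\frac{\varepsilon\,\Pi_0(\log\log x+\log\alpha)+o(1)}{\alpha\log x}.
\]
Take $\Pi(t)=(\varepsilon/\alpha)\,\Pi_0(t+\log\alpha)$. \QED

The Pareto law is recovered exactly if the numerator and the denominator of the ratio are considered separately.

\head{Corollary 2.} Fix $s\in\{2,3,\dots\}$, $\alpha>0$ and $\delta>0$, and write $n=(s+1)k-1$.
\begin{description}
\item[i)] $F$ is the Pareto c.d.f. with parameters $\alpha$ and $\delta$ if and only if, for all $k\in K$,
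\[
\E\log\frac{X_{(k,n)}}\delta=\frac{H_n-H_{ks-1}}\alpha,\qquad \E\log\frac{X_{(ks,n)}}\delta=\frac{H_n-H_{k-1}}\alpha .
\]
\item[ii)] No log-logistic or Fr\'echet distribution is determined by $\E\log X_{(k,n)}$ and $\E\log X_{(ks,n)}$, $k\in\N$, even if $\E\log X_{(k,2k-1)}$, $k\in\N$, are also given.
\end{description}

\head{Proof:} \textbf{i)} The function $q_G$ in (\ref{par}) converges exponentially fast as $y\to-\infty$. So the first condition in Theorem 2 iii) holds for the slopes $s$ and $1/s$.

\textbf{ii)} For a log-logistic distribution $q_F'$ is a positive constant. For a Fr\'echet distribution it is a positive multiple of $(1-u)/\ell$, which tends to $1$ at $+\infty$ and is equivalent to $1/|y|$ at $-\infty$. By Theorem 2 iii) there is a $G\ne F$ with the same means on the lines $j=si$ and $j=i$. The bounded function $q_G-q_F$ lies in $N_s\cap N_1$, and by (\ref{sym}) also in $N_{1/s}$. By Lemma 1 the means agree on the line $i=sj$ as well. \QED

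\section{CONCLUSIONS}

The limit of $Q_{k,s}$ depends on two central quantiles only, but the sequence of its exact means carries information about the far tail. Among distributions with a positive left endpoint, this sequence, if finite, decides for a single $s$ whether the tail is regularly varying and with which index. Unbiasedness leaves one periodic function free in the ratio of symmetric quantiles, and a second value of $s$ removes it. The same periodic function makes the levels $p,\,1/2,\,1-p$ the only exceptional triples of rational levels in the moment problem for sample quantiles.

All these results concern exact expectations, and we do not claim that the tail can be recovered from them in a stable way. We have not treated irrational levels. We also leave open whether the full laws of $Q_{k,s}$, $k\in\N$, for one $s$ characterize the Pareto distribution up to scale and the change $X\mapsto1/X$.

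\end{document}
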